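# How Large a False Source Can Toeplitz Whitening Create? Universal Thresholds for Robust Model Order Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sources in correlated elliptical noise can be counted by whitening the data with a Toeplitz-rectified scatter estimate and thresholding the resulting eigenvalues. The known thresholds for this detector require summable noise correlations. This paper asks how large an eigenvalue the noise can leave when it is only known to be stationary. Let $c<1$ be the ratio of dimension to sample size, so that the white-noise threshold is $(1+\sqrt c)^2$. Over all fixed spectral measures with almost everywhere positive density, the critical threshold is exactly $2+2c$. The measures for which the white-noise threshold stays valid at every $c$ are characterized through their Poisson integral. Over all Toeplitz scatter matrices, allowed to vary with the dimension, the critical threshold is strictly larger. It is at most $2+4c$, and it is located within 1.5% for every $c$. The proofs rest on two inequalities that hold for every positive definite Toeplitz matrix.

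## I. Introduction

In large dimension, the number of sources in white noise is estimated by counting the sample eigenvalues beyond the Marchenko–Pastur edge $(1+\sqrt c)^2$. Correlated noise must first be whitened, often from the same data. Vinogradova, Couillet and Hachem [3] did this for temporally correlated Gaussian noise by averaging a sample covariance matrix along its diagonals. Terreaux, Ovarlez and Pascal [1] combined the biased form of this rectification with Maronna's $M$-estimator to handle Complex Elliptically Symmetric (CES) noise. The recent sequel [2] also covers Tyler's estimator. All three papers assume absolutely summable correlations.

The closest work beyond that assumption is by Tian and Yao [4]. They consider spectral densities that are bounded below and have one regularly varying pole. For these they prove that the unbiased rectification, which need not be positive in general, is ratio consistent. The biased one whitens the bulk of the spectrum but is not ratio consistent. To my knowledge, no earlier work bounds its spurious eigenvalues uniformly in the noise.

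This suggests the following question. *If the noise is only known to be stationary, how large an eigenvalue can it leave after being whitened by its own rectified estimate?* Since the noise may have arbitrary dynamic range, long memory or spectral lines, it is not clear that the answer is finite.

It is finite because a positive definite Toeplitz matrix is always less than twice its rectification. Section II gives the model. Section III treats a fixed stationary noise, obtains the sharp threshold $2+2c$, and determines which noises produce false sources. Section IV treats arbitrary Toeplitz matrices through a trace inequality. Section V compares the thresholds. Proofs are in the appendices.

*Notations:* Rows and columns are indexed from $0$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order, $\|\cdot\|$ is the spectral norm, and $\preceq$ is the order on Hermitian matrices. The biased Toeplitz rectification of an $m\times m$ matrix is
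$$[\mathcal T(A)]_{ij}=\frac1m\sum_{k-l=i-j}A_{kl}.$$
For $A\succ0$, put $\ell_k(A)=\lambda_k(\mathcal T(A)^{-1}A)$. Limits of random quantities are almost sure.

## II. Model and Assumptions

The observations are
$$y_i=\sqrt{\tau_i}\,R^{1/2}x_i,\qquad R=C+MM^H,\qquad 0\le i<N. \tag{1}$$
The $x_i$ are independent $\mathcal{CN}(0,I_m)$ vectors, forming the columns of $X$. The textures $\tau_i>0$ may depend on $\|x_i\|$, so (1) includes general CES data. The noise scatter matrix $C=(c_{i-j})$ is positive definite and Toeplitz, so that
$$[\mathcal T(C)]_{ij}=(1-|i-j|/m)\,c_{i-j}.$$
The $m\times p$ source matrix $M$, with $p<m$, is deterministic and otherwise arbitrary. Model (1) agrees with the additive model of [1], [2] when $p=0$ or when the noise is Gaussian. Otherwise it differs in that the sources share the texture of the noise.

Given a scatter estimate $\hat C\succ0$ and a threshold $t$, the detector computes
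$$\hat\lambda_k=\ell_k(\hat C),\qquad \hat p=\#\{k:\hat\lambda_k>t\}.$$
By affine equivariance, the $\hat\lambda_k$ are the eigenvalues obtained by whitening with $\mathcal T(\hat C)^{-1/2}$ and applying the same $M$-estimator again, up to the choice of scale.

**Assumption 1:** $m,N\to\infty$ and $m/N\to c\in(0,1)$.

**Assumption 2:** After multiplication by a positive scalar, $\hat C=R^{1/2}\hat\Sigma R^{1/2}$ with
$$\|\hat\Sigma-XDX^H/N\|\to0 .$$
Here $D$ is nonnegative, diagonal and independent of $X$, with $\operatorname{Tr}D=N$ and $\limsup\|D\|\le\omega$ for a constant $\omega$. The estimator is called *unweighted* if $D=I$, and then $\omega=1$.

Assumption 2 concerns only white data, for which it is known:

- With Gaussian data, the sample covariance matrix and Maronna's estimator [5] are unweighted.
- Tyler's estimator is unweighted for every texture. See [7, Thm. 2.3], and Sec. 2.3 there for complex data.
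- Under the hypotheses of [6], Maronna's estimator for CES data has $D_{ii}$ proportional to weights $\psi_i\le\Phi_\infty/(1-c\Phi_\infty)$ satisfying $N^{-1}\sum_i\psi_i/(1+c\psi_i)=1$. Here $\Phi_\infty=\sup_s s\,u(s)$ and $u$ is the weight function. By Jensen's inequality the mean weight is at least $1/(1-c)$, so one may take
$$\omega=\frac{(1-c)\Phi_\infty}{1-c\Phi_\infty}. \tag{2}$$

The last assumption is needed only for Theorems 3 and 4.

**Assumption 3:** $c_k=\int e^{\mathrm ik\theta}d\mu(\theta)$ for a fixed finite positive measure $\mu=f\,d\theta/2\pi+\mu_s$, where $f>0$ almost everywhere and $\mu_s$ is any singular measure.

This covers every nondeterministic stationary process, and in particular every stationary process observed with some added white noise.

## III. Model Order Selection: A Fixed Stationary Noise

### A. Whitening Step

In this generality $\mathcal T(\hat C)$ need not estimate $C$. It does estimate $\mathcal T(R)$ in relative error. The following statement extends the first half of [4, Prop. 2.3] to arbitrary $R$.

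**Theorem 1 (Relative consistency).** *Under Assumptions 1 and 2, there are $\varepsilon_m\to0$ such that*
$$(1-\varepsilon_m)\mathcal T(R)\preceq\mathcal T(\hat C)\preceq(1+\varepsilon_m)\mathcal T(R).$$

*Proof:* See Appendix A.

### B. Spectrum of the whitened scatter matrix

The population eigenvalues after whitening are therefore the $\ell_k(R)$.

**Theorem 2 (The factor two).** *For every positive definite Toeplitz $C$, every $M$ and $1\le k\le m-p$,*
$$\ell_{k+p}(R)\le\ell_k(C)\le\frac{2m}{m+k}.$$
*The last bound cannot be improved for any $k\le m/2$.*

*Proof:* See Appendix A.

For $k=1$, the underlying inequality on trigonometric polynomials also follows from the classical Riesz–Szegő interpolation formula for the conjugate derivative [8, Ch. X].

### C. Model order selection

Since $C$ and $\mathcal T(C)$ have the same diagonal, $\ell_1(C)\ge1$. Put
$$\ell^*=\limsup_{m\to\infty}\ell_1(C)\in[1,2],\qquad 
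\rho_c(\ell)=\begin{cases}(1+\sqrt c)^2,&\ell\le1+\sqrt c,\\ \ell+c\ell/(\ell-1),&\ell>1+\sqrt c.\end{cases}$$
The function $\rho_c$ is continuous and nondecreasing, and $\rho_c(2)=2+2c$.

**Theorem 3 (Sharp universal threshold).** *Under Assumptions 1–3:*

1. *$\limsup\hat\lambda_{p+1}\le\omega\rho_c(\ell^*)\le\omega(2+2c)$.*
2. *If $p=0$ and the estimator is unweighted, then $\hat\lambda_1-\rho_c(\ell_1(C))\to0$.*
3. *If $\mu$ has an atom, then $\ell_1(C)\to2$. The same holds for the absolutely continuous measure with $c_k=1/\log(e+|k|)$.*
4. *If $MM^H$ is Toeplitz and $p=o(m)$, then $\limsup\hat\lambda_1\le\omega(2+2c)$.*

*Proof:* See Appendix B.

Thus any $t>\omega(2+2c)$ eventually gives $\hat p\le p$, whatever the number, shapes and powers of the sources. For an unweighted estimator, parts 2 and 3 show that every $t<2+2c$ fails for some noise.

### D. Which noises create false sources

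By part 2, noise alone stays asymptotically within the Marchenko–Pastur edge if and only if $\ell^*\le1+\sqrt c$. To relate $\ell^*$ to the spectrum, define
$$P(r,\theta)=\sum_{k\in\mathbb Z}c_kr^{|k|}e^{-\mathrm ik\theta},\qquad
\beta=\limsup_{r\uparrow1}\ \max_\theta\ (1-r)\frac{\partial_rP(r,\theta)}{P(r,\theta)} .$$
Here $P$ is the Poisson integral of $\mu$. Harnack's inequality gives $\beta\le1$, and $\int\partial_rP\,d\theta=0$ gives $\beta\ge0$.

**Theorem 4 (Spectral criterion).** *Under Assumption 3,*
$$1+\beta/2\le\ell^*\le1+8\sqrt\beta .$$
*Hence, for $p=0$ and an unweighted estimator, $\hat\lambda_1\to(1+\sqrt c)^2$ for every $c\in(0,1)$ if and only if $\beta=0$.*

*Proof:* See Appendix C.

Three cases with $\mu_s=0$ illustrate the criterion.

- **Continuous positive density.** Uniform approximation by trigonometric polynomials gives $(1-r)\partial_rP\to0$ uniformly. So $\beta=0$, and summability is unnecessary.
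- **Long memory.** If $f(\theta)\ge K|\theta|^{-2d}$ near $0$, with $K,d>0$, then $P(r,0)\ge K'(1-r)^{-2d}$. Since $P=O((1-r)^{-\beta-\varepsilon})$ for every $\varepsilon>0$, one has $\beta\ge2d$. False sources appear whenever $c<d^2$.
- **A jump.** Suppose $f$ has finite limits $f(0+)>f(0-)$. Then $P(1-s,s)/P(1-2s,s)$ has a limit greater than $1$ as $s\downarrow0$, so $\beta>0$. Even a flat band of interference added to white noise creates a false source when $c$ is small.

## IV. Model Order Selection: An Arbitrary Toeplitz Noise

### A. A trace inequality

When $C$ varies freely with $m$, a positive fraction of the $\ell_k(C)$ can stay away from $1$. Their joint effect on the largest sample eigenvalue is governed by $\sum_k\ell_k/(2-\ell_k)$. Theorem 2 bounds this sum only by $\sum_km/k\sim m\log m$. The next theorem removes the logarithm.

For $0<a<1$ and $b>1$, set
$$V(a,b)=\frac{2(1+b)}{1+a+2\sqrt{ab/\operatorname{arcoth}b}}.$$

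**Theorem 5 (Trace inequality).** *For every positive definite Toeplitz $C$,*
$$\sum_{k=1}^m\frac{\ell_k(C)}{2-\ell_k(C)}\le2m-1, \tag{3}$$
*and for $m\ge2$ the left side can be arbitrarily close to $2m-2$. Moreover, with $z=2/(1-a)$,*
$$\frac1m\sum_{k=1}^m\frac{z\,\ell_k(C)}{z-\ell_k(C)}\le V(a,b). \tag{4}$$

*Proof:* See Appendix D.

### B. Model order selection

Define
$$t_-(c)=\min_{0\le q<1}\Big[1+\frac1{1-q^2}+c(2-q)^2\Big],\qquad
t_+(c)=\inf_{a,b}\Big[\frac2{1-a}+cV(a,b)\Big].$$

**Theorem 6 (Threshold for all Toeplitz noises).** *Under Assumptions 1 and 2:*

1. *For every sequence of matrices $C$ and $M$, $\limsup\hat\lambda_{p+1}\le\omega\,t_+(c)$.*
2. *There is a sequence $C$ for which, with $p=0$ and an unweighted estimator, $\hat\lambda_1\to t_-(c)$.*
3. *For every $c\in(0,1)$,*
$$2+2c<2+\frac{4c}{1+c}\le t_-(c)\le t_+(c)\le\min\{2+4c,\ 1.015\,t_-(c)\}.$$

*Proof:* See Appendix D.

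The noise in part 2 is correlated at a single lag comparable to $m$, like a long echo. It satisfies $\sum_k|c_k|\le3$. A uniform bound on this sum therefore does not justify the white-noise threshold when the correlations depend on $m$.

## V. Results and Comparisons

The table evaluates the thresholds for an unweighted estimator. The first two ratios are those used in [1].

| $c$ | White noise, $(1+\sqrt c)^2$ | Fixed noise, $2+2c$ | $t_-(c)$ | Upper bound on $t_+(c)$ |
|---|---|---|---|---|
| 0.20 | 2.094 | 2.4 | 2.677 | 2.693 |
| 0.45 | 2.792 | 2.9 | 3.335 | 3.362 |
| 0.90 | 3.797 | 3.8 | 4.321 | 4.356 |

**Cost in detection.** Suppose the whitening is consistent, that is, $\|C^{-1/2}\mathcal T(R)C^{-1/2}-I\|\to0$. Let $p$ be fixed, and let the eigenvalues of $M^HC^{-1}M$ converge to $\sigma_1\ge\dots\ge\sigma_p$. For an unweighted estimator, Theorem 1 and [13] give $\hat\lambda_k\to\rho_c(1+\sigma_k)$. The threshold $2+2c$ thus moves the detection limit from $\sigma_k>\sqrt c$ to $\sigma_k>1$. At $c=0.45$ this costs about 1.7 dB.

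**Plane waves.** Source localization is suggested in [1] as a further application, although steering vectors fall outside the summability hypothesis made there. For uncorrelated plane waves on a uniform linear array, $MM^H$ is Toeplitz. By Theorem 3(4), their whitened eigenvalues saturate regardless of power.

In Gaussian noise, the threshold of [1], on the scale of the $\hat\lambda_k$, is $(1+\sqrt c)^2$ times the constant (2). For the parameters $c=0.45$ and $\Phi_\infty=1.1$ of [1], it is about $3.34$. The estimator is unweighted in this case, so $\limsup\hat\lambda_1\le2.9$. With these parameters, the detector eventually returns $\hat p=0$ for any fixed number of such waves, however strong.

## VI. Conclusion

Stationarity alone is enough to control the false alarms of the Toeplitz-whitened detector. For a fixed noise with almost everywhere positive spectral density, the critical threshold is $2+2c$, and the white-noise threshold is valid at all ratios exactly when $\beta=0$. For arbitrary Toeplitz sequences, the critical threshold lies in $[t_-(c),t_+(c)]$. I expect it to equal $t_-(c)$, but this is not proved here.

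## Appendix A: Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

Let $d_j=m^{-1/2}(e^{\mathrm i\pi jk/m})_{0\le k<m}$. Orthogonality of the $2m$-th roots of unity gives
$$\mathcal T(A)=\frac12\sum_{j=0}^{2m-1}(d_j^HAd_j)\,d_jd_j^H . \tag{5}$$
This is a discrete form of the periodogram representation used in [3]. It shows that $\mathcal T$ preserves the order $\preceq$. Also $\mathcal T(I)=I$, so $\mathcal T$ preserves positive definiteness.

Put $v_j=R^{1/2}d_j/\|R^{1/2}d_j\|$. Then $d_j^H\hat Cd_j=(v_j^H\hat\Sigma v_j)\,d_j^HRd_j$. By (5), it suffices to show that $\max_j|v_j^H\hat\Sigma v_j-1|\to0$.

Given $D$, the variable $v_j^HXDX^Hv_j/N$ is a weighted mean of $N$ independent standard exponential variables. When $\|D\|\le2\omega$, Bernstein's inequality bounds the probability of a deviation larger than $\varepsilon$ by $2e^{-KN}$, with $K=K(\varepsilon,\omega)>0$. A union bound over $j$, the Borel–Cantelli lemma and Assumption 2 finish the proof. ∎

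### B. Proof of Theorem 2

Let $\epsilon_l(i)=1$ for $i<l$ and $\epsilon_l(i)=-1$ for $i\ge l$. Let $E_l$ be the diagonal matrix with these entries. The product $\epsilon_l(i)\epsilon_l(j)$ equals $-1$ exactly when $\min(i,j)<l\le\max(i,j)$. Hence
$$\sum_{l=1}^n\epsilon_l(i)\epsilon_l(j)=n-2|i-j|,\qquad0\le i,j\le n. \tag{6}$$

Take $n=m-k$ and $\xi$ supported on $\{0,\dots,n\}$. By (6),
$$2m\,\xi^H\mathcal T(C)\xi-(m+k)\,\xi^HC\xi=\sum_{l=1}^n(E_l\xi)^HC(E_l\xi)\ge0 .$$
These vectors form a subspace of codimension $k-1$. The min–max principle gives $\ell_k(C)\le2m/(m+k)$.

Next, $\xi^HC\xi\le\ell_k(C)\,\xi^H\mathcal T(C)\xi$ on some subspace of codimension $k-1$. Intersecting it with $\ker M^H$ and using $\mathcal T(C)\preceq\mathcal T(R)$ gives $\ell_{k+p}(R)\le\ell_k(C)$.

For sharpness, let $k\le m/2$ and $0<\varrho<1$. Define the *echo matrix* by $c_0=1$, $c_{\pm(m-k)}=\varrho$, and $c_j=0$ otherwise. After a permutation, it consists of $k$ blocks $\left(\begin{smallmatrix}1&\varrho\\\varrho&1\end{smallmatrix}\right)$ and an identity block. Rectification replaces $\varrho$ by $\varrho k/m$. The $\ell_j(C)$ are therefore
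$$\frac{1+\varrho}{1+\varrho k/m},\qquad1,\qquad\frac{1-\varrho}{1-\varrho k/m}, \tag{7}$$
with multiplicities $k$, $m-2k$ and $k$. Let $\varrho\uparrow1$. ∎

## Appendix B: Proof of Theorem 3

### A. Reduction to a deterministic problem

For deterministic $W\succeq0$, put $\Lambda(W)=\lambda_1(X^HWX/N)$. Two published results are used.

**(F1)** [11], [12]. Suppose the empirical spectral distribution of $W$ converges to $H$, the largest point $h>0$ of the support of $H$ is an atom, and $\|W\|\to h$. Then $\Lambda(W)\to\min_{z>h}F_H(z)$, where $F_H$ is the convex function
$$F_H(z)=z+c\int\frac{zs}{z-s}\,dH(s).$$

**(F2)** [13]. If $W$ has eigenvalues $h,1,\dots,1$ with $h\ge1$ fixed, then $\Lambda(W)\to\rho_c(h)$.

**Lemma 7.** *Suppose $\|W\|\le2$.*

*(a) For $z>\limsup\|W\|$,*
$$\limsup\Lambda(W)\le z+c\limsup\frac1m\operatorname{Tr}\big[zW(zI-W)^{-1}\big].$$

*(b) If the spectral distribution of $W$ converges to $\delta_1$, then $\Lambda(W)-\rho_c(\|W\|)\to0$.*

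*Proof:* The function $X\mapsto\sqrt{\Lambda(W)}$ is $\sqrt{2/N}$-Lipschitz. By Gaussian concentration, $\Lambda(W)$ differs from its median by $o(1)$. It is therefore enough to argue along subsequences on which $\|W\|$ and the spectral distributions involved converge. Note that $\Lambda$ is monotone in $W$.

(a) Let $H$ be the limiting distribution, and fix $h$ strictly between $\limsup\|W\|$ and $z$. Raise the $\lceil\delta m\rceil$ largest eigenvalues of $W$ to $h$. By (F1),
$$\limsup\Lambda(W)\le F_H(z)+c\delta\,\frac{zh}{z-h}.$$
Let $\delta\downarrow0$.

(b) Let $h=\lim\|W\|\ge1$. Part (a) gives the upper bound $\inf_{z>h}[z+cz/(z-1)]=\rho_c(h)$. For any $\varepsilon>0$, eventually $W\succeq(1-\varepsilon)W_1$, where $W_1$ has one eigenvalue $h$, has $m-o(m)$ eigenvalues equal to $1$, and vanishes on the remaining directions. Applying (F2) on the range of $W_1$ gives the lower bound. ∎

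Now take $W=R^{1/2}\mathcal T(R)^{-1}R^{1/2}$, whose eigenvalues are the $\ell_k(R)$. Theorem 1 gives, uniformly in $k$,
$$\hat\lambda_k=(1+o(1))\,\lambda_k(W^{1/2}\hat\Sigma W^{1/2}).$$
The smallest eigenvalue of $S=XX^H/N$ tends to $(1-\sqrt c)^2>0$. Hence $\hat\Sigma\preceq(\omega+o(1))S$, and also $\hat\Sigma\succeq(1-o(1))S$ in the unweighted case. Consequently
$$\hat\lambda_k\le(\omega+o(1))\,\lambda_k(X^HWX/N), \tag{8}$$
with equality in the unweighted case.

Let $W_0$ be $W$ with its $p$ largest eigenvalues set to zero. Weyl's inequality gives $\lambda_{p+1}(X^HWX/N)\le\Lambda(W_0)$. By Theorem 2, $W_0\preceq W_C$ for some deterministic matrix $W_C$ with eigenvalues $\ell_1(C),\dots,\ell_m(C)$. Thus
$$\hat\lambda_{p+1}\le(\omega+o(1))\,\Lambda(W_C). \tag{9}$$
Neither (8) nor (9) uses Assumption 3.

### B. The bulk is whitened

The next lemma extends the ratio statement of [4, Prop. 2.4].

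**Lemma 8.** *Under Assumption 3, the empirical distribution of the $\ell_k(C)$ converges to $\delta_1$.*

*Proof:* Write $T_n(\nu)$ for the $n\times n$ Toeplitz matrix of a measure or density $\nu$. Szegő's theorem [14, Ch. 2] states that
$$n^{-1}\log\det T_n(\nu)\to\int\log g\,\frac{d\theta}{2\pi},$$
where $g$ is the density of the absolutely continuous part of the positive measure $\nu$. Call a sequence of Hermitian matrices *negligible* if, for each $\varepsilon>0$, only $o(m)$ eigenvalues exceed $\varepsilon$ in modulus. Sums of negligible sequences are negligible.

*Step 1: $C-\mathcal T(C)$ is negligible.* The absolutely continuous part contributes $T_m(f-f_m)$, where $f_m$ is the Fejér mean of $f$. Its trace norm is at most $m\|f-f_m\|_{L^1}=o(m)$.

For the singular part, let $A$ be either $T_m(\mu_s)$ or its rectification. Both are nonnegative Toeplitz matrices. With $A^{(n)}$ the leading $n\times n$ block, Fischer's inequality gives
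$$\log\det(I+A)\le\lceil m/n\rceil\log\det(I+A^{(n)}).$$
For fixed $n$, $A^{(n)}\to T_n(\mu_s)$ as $m\to\infty$. By Szegő's theorem, $n^{-1}\log\det(I+T_n(\mu_s))\to0$. Hence $\log\det(I+A)=o(m)$, and $A$ is negligible.

*Step 2: few eigenvalues of $C$ are small.* Each eigenvalue below $\eta$ contributes at least $\log(3/2)$ to $\log\det(C+2\eta I)-\log\det(C+\eta I)$. Their number is thus at most $(\delta_\eta+o(1))m$, where
$$\delta_\eta=\frac1{\log(3/2)}\int\log\frac{f+2\eta}{f+\eta}\,\frac{d\theta}{2\pi}.$$
Since $f>0$ almost everywhere, $\delta_\eta\to0$ as $\eta\downarrow0$.

*Step 3.* On a subspace of codimension at most $(\delta_\eta+o(1))m$,
$$|\xi^H(C-\mathcal T(C))\xi|\le\varepsilon\eta\|\xi\|^2\le\varepsilon\,\xi^HC\xi .$$
By the min–max principle, at most $2(\delta_\eta+o(1))m$ of the $\ell_k(C)$ lie outside $[(1+\varepsilon)^{-1},(1-\varepsilon)^{-1}]$. Let $\eta\downarrow0$. ∎

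### C. End of the proof

Parts 1 and 2 follow from (8), (9), Lemma 7(b) and Lemma 8.

For part 4, $R$ is itself Toeplitz, so $\|W\|\le2$. By Theorem 2 and Lemma 8, only $o(m)$ eigenvalues of $W$ exceed any fixed number greater than $1$. Lemma 7(a) gives $\limsup\Lambda(W)\le z+cz/(z-1)$ for each $z>2$. Let $z\downarrow2$ and use (8).

For part 3, an atom may be moved to $0$, since $\mathcal T$ commutes with conjugation by $\operatorname{diag}(e^{\mathrm ij\theta})$. Put $\eta=\mu(\{0\})$ in that case. Dominated convergence gives $(2n-1)^{-1}\sum_{|k|<n}c_k\to\eta$.

In the logarithmic case put $\eta=c_m$, so that $\sum_{|k|<m}|c_k-\eta|=o(m\eta)$. This sequence is strictly convex and decreases to $0$. Its measure therefore has an integrable density bounded below by $c_0-2c_1+c_2>0$ [8, Ch. V, §1].

In both cases,
$$\max_{n\le m}\Big|\sum_{|k|<n}(c_k-\eta)\Big|=o(m\eta). \tag{10}$$
Fix $0<\delta<1/2$. Let $\xi$ be the indicator of the first $L$ and the last $L$ coordinates, where $L=\lfloor\delta m\rfloor$. Both $\xi^HC\xi$ and $\xi^H\mathcal T(C)\xi$ have the form $\sum_kw_kc_k$, where $w$ is even, vanishes for $|k|\ge m$, and has total variation $O(m)$. By summation by parts and (10), replacing each $c_k$ by $\eta$ changes these forms by $o(m^2\eta)$.

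The mean distance between the two blocks is $m-L$. Therefore
$$\xi^HC\xi=4\eta L^2+o(m^2\eta),\qquad \xi^H\mathcal T(C)\xi\le2\eta L^2(1+L/m)+o(m^2\eta).$$
So $\liminf\ell_1(C)\ge2/(1+\delta)$. Let $\delta\downarrow0$ and use Theorem 2. ∎

## Appendix C: Proof of Theorem 4

### A. Lower bound

Fix $\ell>\ell^*$ and put $\kappa=1-1/\ell$. For all large $n$, $T_n(\mu)\preceq\ell\,\mathcal T(T_n(\mu))$, where the rectification is in dimension $n$. Testing on $(e^{\mathrm ij\theta})_{0\le j<n}$ gives $\tilde g_n\le\kappa n g_n$, where
$$g_n=\sum_k(n-|k|)_+c_ke^{-\mathrm ik\theta},\qquad\tilde g_n=\sum_k|k|(n-|k|)_+c_ke^{-\mathrm ik\theta}.$$
Since $\sum_{n\ge1}r^n(n-|k|)_+=r^{|k|+1}/(1-r)^2$,
$$\sum_nr^ng_n=\frac{rP}{(1-r)^2},\qquad\sum_nr^n\tilde g_n=\frac{r^2\partial_rP}{(1-r)^2}.$$
Applying $r\partial_r$ to the first identity computes $\sum_nnr^ng_n$. Summing the inequalities with weights $r^n$ then yields
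$$r\partial_rP\le\kappa\Big(r\partial_rP+\frac{1+r}{1-r}P\Big)+O((1-r)^2).$$
The error comes from the finitely many small $n$ and is uniform in $\theta$. Since $P\ge c_0(1-r)/2$, it follows that $\beta\le2\kappa/(1-\kappa)=2(\ell-1)$. Let $\ell\downarrow\ell^*$.

### B. Upper bound

For a function $\varphi(s)$ on $[0,1]$, write $C[\varphi]=\big(c_{i-j}\,\varphi(|i-j|/m)\big)$. Put $B=\mathcal T(C)=C[1-s]$.

**Lemma 9.** *For $0\le h\le1$, $C[(h-s)_+]\preceq2B$.*

*Proof:* For $\xi\in\mathbb C^m$, let $Q(v)=\frac12\sum_i\xi_i\operatorname{sgn}(v-i/m)$. Outside $[0,1]$, $|Q|=\frac12|\sum_i\xi_i|$. Hence
$$\sum_{i,j}\bar\xi_i\xi_j\Big(h-\frac{|i-j|}m\Big)_+=\int_{-h}^1|Q(v+h)-Q(v)|^2dv\le4\int_0^1|Q|^2dv+\Big|\sum_i\xi_i\Big|^2 .$$
The right side equals $2\sum_{i,j}\bar\xi_i\xi_j(1-|i-j|/m)$. Taking the Schur product with $C\succeq0$ preserves this inequality between kernels. ∎

If $\beta=1$, the upper bound follows from $\ell^*\le2$. Otherwise choose $\sqrt\beta<\delta<1$ and put $r=e^{-\delta/m}$. Then $m(1-r)/r\ge\delta$, so for large $m$ and all $\theta$,
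$$r\,\partial_rP/m\le\delta P.$$
Taking the Toeplitz matrices of both sides gives $C[se^{-\delta s}]\preceq\delta\,C[e^{-\delta s}]$. Therefore
$$C-B=C[s]\preceq C[\varphi],\qquad\varphi(s)=s(1-e^{-\delta s})+\delta e^{-\delta s}.$$

The function $\varphi$ is convex on $[0,1]$. It satisfies $0\le\varphi(1)\le2\delta$, $\varphi'(1)\le2\delta$ and $\varphi'(0)=-\delta^2$. Taylor's formula reads
$$\varphi(s)=\varphi(1)-\varphi'(1)(1-s)+\int_0^1\varphi''(h)(h-s)_+\,dh .$$
Using $C[1]=C\preceq2B$ and Lemma 9,
$$C[\varphi]\preceq\big(2\varphi(1)+\varphi'(1)-2\varphi'(0)\big)B\preceq8\delta B .$$
So $\ell^*\le1+8\delta$. Let $\delta\downarrow\sqrt\beta$.

Thus $\beta=0$ if and only if $\ell^*=1$, and the last assertion follows from Theorem 3(2). ∎

## Appendix D: Proofs of Theorems 5 and 6

### A. Proof of Theorem 5

The starting point is a known consequence of the Gohberg–Semencul formula [9], used by Musicus [10] to compute Capon spectra.

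**Lemma 10.** *Let $G\succ0$ and $A$ be $m\times m$ Hermitian Toeplitz matrices, and let $g=G^{-1}e_0/\sqrt{e_0^HG^{-1}e_0}$. Then $g^HGg=1$ and*
$$\operatorname{Tr}(G^{-1}A)=\sum_{i,j}(m-i-j)\,\bar g_iA_{ij}g_j .$$

*Proof:* The first claim is immediate. The Gohberg–Semencul formula is $G^{-1}=L_1L_1^H-L_2L_2^H$, where $L_1$ and $L_2$ are lower triangular Toeplitz with first columns $g$ and $(0,\bar g_{m-1},\dots,\bar g_1)^T$. The term $\bar g_iA_{ij}g_j$ occurs $m-\max(i,j)$ times in $\operatorname{Tr}(L_1^HAL_1)$ and $\min(i,j)$ times in $\operatorname{Tr}(L_2^HAL_2)$. ∎

Let $0\le a<1$ and $z=2/(1-a)$. Take
$$G=2\mathcal T(C)-(1-a)C,\qquad G_{ij}=\big(1+a-2|i-j|/m\big)c_{i-j}.$$
This matrix is Toeplitz, and it is positive definite by Theorem 2. The quantity to bound is
$$U=\frac1m\operatorname{Tr}(G^{-1}C)=\frac1{2m}\sum_k\frac{z\,\ell_k(C)}{z-\ell_k(C)}.$$

Write $\langle\xi,\zeta\rangle=\xi^HC\zeta$, and let $|\xi|_C$ be the associated norm. Let $\operatorname{av}$ denote the average over $l=1,\dots,m$, and put $s_l=(2l-1-m)/m$. Besides (6), the signs of Appendix A satisfy
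$$\sum_{l=1}^m\epsilon_l(i)=m-2i,\qquad\sum_{l=1}^m(2l-1-m)\,\epsilon_l(i)\epsilon_l(j)=2|i-j|(m-i-j). \tag{11}$$
Indeed, the weights $2l-1-m$ sum to zero, so for $i\le j$ the second sum equals $-2\sum_{l=i+1}^j(2l-1-m)$.

Three identities follow. First, $g^HGg=1$ and (6) give
$$\operatorname{av}|E_lg|_C^2+a|g|_C^2=1. \tag{12}$$
Second, Lemma 10 with $A=C$ and the first formula in (11) give
$$U=\operatorname{av}\operatorname{Re}\langle g,E_lg\rangle. \tag{13}$$
Third, Lemma 10 with $A=G$ gives
$$1=(1+a)U-\frac1{m^2}\sum_{i,j}2|i-j|(m-i-j)\,\bar g_ic_{i-j}g_j .$$
By the second formula in (11), this is
$$(1+a)U=1+\operatorname{av}s_l|E_lg|_C^2. \tag{14}$$

For $a=0$, (12), (14) and $s_l\le1-1/m$ give $U\le2-1/m$, which is (3). For the echo matrix with $k=1$, formula (7) shows that the left side of (3) tends to $m+(m-2)$ as $\varrho\uparrow1$.

For $a>0$, put $\kappa=\sqrt{ab/\operatorname{arcoth}b}$. Since $b>s_l$,
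$$2\kappa\operatorname{Re}\langle g,E_lg\rangle\le(b-s_l)|E_lg|_C^2+\frac{\kappa^2}{b-s_l}|g|_C^2 .$$
The $s_l$ are the midpoints of $m$ equal subintervals of $[-1,1]$. By convexity,
$$\operatorname{av}\frac1{b-s_l}\le\frac12\int_{-1}^1\frac{ds}{b-s}=\operatorname{arcoth}b.$$
Averaging over $l$ and using (12)–(14) gives
$$2\kappa U\le b\big(1-a|g|_C^2\big)+1-(1+a)U+ab\,|g|_C^2 .$$
The terms in $|g|_C^2$ cancel. So $U\le(1+b)/(1+a+2\kappa)$, which is (4). ∎

### B. Proof of Theorem 6

*Part 1.* Apply Lemma 7(a) to $W_C$ with $z=2/(1-a)>2$. By (4),
$$\limsup\Lambda(W_C)\le\frac2{1-a}+cV(a,b).$$
Use (9) and take a minimizing sequence of pairs $(a,b)$.

*Part 2.* The minimizer $q$ in the definition of $t_-(c)$ lies in $(0,1)$ and satisfies
$$q=c(2-q)(1-q^2)^2. \tag{15}$$
Put $\alpha=q(1-q)/(2-q^2)\in(0,1/4)$. Take the echo matrices with $k=\lfloor\alpha m\rfloor$ and $\varrho=1-1/m$. By (7), $\ell_1(C)\to h=2/(1+\alpha)$, and the distribution of the $\ell_j(C)$ converges to
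$$H=\alpha\delta_h+(1-2\alpha)\delta_1+\alpha\delta_0 .$$
By (8) and (F1), $\hat\lambda_1\to\min_{z>h}F_H(z)$.

At $z_0=1+1/(1-q^2)>h$,
$$\frac h{z_0-h}=\frac{2(1-q^2)}q,\qquad\frac1{z_0-1}=1-q^2 .$$
Hence
$$F_H'(z_0)=1-c(1-q^2)^2\Big(\frac{4\alpha}{q^2}+1-2\alpha\Big)=1-c(1-q^2)^2\,\frac{2-q}q ,$$
which vanishes by (15). Since $F_H$ is convex, its minimum is
$$F_H(z_0)=z_0+c(2-q^2)\Big(\frac{2\alpha}q+1-2\alpha\Big)=z_0+c(2-q)^2=t_-(c).$$

*Part 3.* Since $1/(1-q^2)\ge1+q^2$,
$$t_-(c)\ge2+\min_q\big[q^2+c(2-q)^2\big]=2+\frac{4c}{1+c}>2+2c .$$
Parts 1 and 2 give $t_-\le t_+$. Letting $a\downarrow0$ and $b\downarrow1$ gives $t_+(c)\le2+4c$.

For the factor $1.015$, use the following affine upper bounds on $t_+$, whose coefficients are rounded upward.

| Range of $c$ | $(a,b)$ | Upper bound on $t_+(c)$ |
|---|---|---|
| $[0,\,0.09]$ | limit $(0,\,1)$ | $2+4c$ |
| $[0.09,\,0.29]$ | $(0.04,\,1.1)$ | $2.084+3.044c$ |
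| $[0.29,\,0.61]$ | $(0.11,\,1.33)$ | $2.248+2.474c$ |
| $[0.61,\,1]$ | $(0.2,\,1.7)$ | $2.5+2.062c$ |

Solving (15) at $c=0,\ 0.09,\ 0.29,\ 0.61,\ 1$ shows that $t_-(c)$ is at least $2,\ 2.330,\ 2.928,\ 3.705,\ 4.52$ respectively. Each affine bound is thus at most $1.015\,t_-$ at both ends of its range. The function $t_-$ is concave, being an infimum of affine functions, so the inequality holds on the whole range. ∎
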